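\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathscr{E}}
\newcommand{\Eae}{\mathscr{E}^{\rm ae}}
\newcommand{\Om}{\Omega^{\rm ae}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\SOL}{SOL}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Shared-Constraint Multi-leader Multi-follower Games\\ without a Potential Function}
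\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the shared-constraint formulation of a multi-leader multi-follower game, a leader may deviate only if the conjectures of its rivals remain equilibria of the followers. Kulkarni and Shanbhag proved that this game has an equilibrium when its feasible set is compact and the leaders' objectives admit a potential function. We determine exactly when the potential can be dispensed with, for convex leaders who enter the followers' variational inequality through an affine term. Two conditions on the followers are necessary and sufficient for every such game to have an $\eps$-equilibrium for every $\eps>0$. Together with a third, they are necessary and sufficient for exact equilibria. The first two hold for every continuous monotone variational inequality on a closed convex set, so follower equilibria need not be unique and the leaders' feasible regions need not be convex. For followers described by a linear complementarity problem, $\eps$-equilibria always exist if and only if the matrix is column sufficient, and exact equilibria always exist if and only if it is a P-matrix. We also obtain stationary points for nonconvex objectives, and exact equilibria under nonlinear coupling when the follower equilibrium is unique. The results are applied to toll competition with cross-ownership.
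\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is about the existence of equilibria in games where several leaders move simultaneously, each anticipating the equilibrium of a subsequent game among followers. Every leader then solves a nonconvex problem with equilibrium constraints. An example of Pang and Fukushima~\cite{PF} shows that an equilibrium can fail to exist even with two leaders, linear objectives and a unique follower response.

Kulkarni and Shanbhag~\cite{KS} proposed a formulation, denoted $\Eae$, in which each leader is bound by the equilibrium constraints of all the leaders. Their main result \cite[Theorems 3.2 and 3.3]{KS} is that a minimizer of a potential function over the common feasible set is an equilibrium of $\Eae$. Potentiality is a severe requirement in this model. Since no leader's objective depends on a rival's conjecture, it rules out any interaction between one leader's decision and the followers' response in the objective of another leader. The potential-free theorem in \cite[Section 3.5]{KS} assumes instead that the solution sets of a family of nonconvex programs are contractible, which is difficult to read off from the data. We replace both hypotheses by conditions on the followers, and show that these conditions cannot be weakened. Our results are the following.

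\begin{enumerate}
\item[(i)] Suppose that the followers solve a variational inequality in which the leaders' decisions appear through an affine term. Under two conditions, (A1) and (A2), which hold for all monotone problems, $\Eae$ has a global $\eps$-equilibrium for every $\eps>0$ (Theorem~\ref{thm:eps}). All constraints hold exactly at these points. No relation among the objectives is assumed. Each need only be quasiconvex along certain directions, a property that allows bilinear revenue terms. A third condition, (A3), gives exact equilibria (Theorem~\ref{thm:exact}).
\item[(ii)] These conditions are necessary (Theorem~\ref{thm:char}). Whenever (A1) or (A2) fails, there are leaders with convex quadratic objectives who have no $\eps$-equilibrium for small $\eps$. Whenever (A3) fails, there are such leaders with no exact equilibrium. For linear complementarity problems the two resulting classes are the column sufficient matrices and the P-matrices (Corollary~\ref{cor:lcp}).
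\end{enumerate}

The idea behind (i) is to select a follower equilibrium whose normal cone has the least possible dimension. Around it we build a convex subset of the nonconvex shared constraint. No leader can leave this subset from a point of its relative interior, and there a fixed-point argument applies.

Two limits on the scope should be noted. Like the theorem of \cite{KS}, our results concern $\Eae$, whose equilibria need not be equilibria of the conventional formulation. Also, that theorem allows nonconvex objectives and arbitrary followers. Section~\ref{sec:nec} shows that neither freedom survives the removal of the potential.

Section~\ref{sec:back} gives the model, earlier work and the conditions on the followers. Section~\ref{sec:exist} proves the existence statements and Section~\ref{sec:nec} their converses. Section~\ref{sec:toll} treats a toll-setting game, and Section~\ref{sec:conc} concludes.

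\section{Multi-leader multi-follower games: formulation and background}\label{sec:back}

\subsection{The shared-constraint formulation}\label{sec:form}

There are $N\ge2$ leaders. Leader $i$ chooses a decision $x_i$ in a nonempty compact convex set $X_i\subseteq\R^{m_i}$, and a conjecture $y_i$ about the followers in a closed convex set $Y\subseteq\R^p$. One may take $Y=\R^p$; sets $Y_i$ that depend on the leader are discussed in Remark~\ref{rem:Yi}. Put $X=\prod_iX_i$, $w_i=(x_i,y_i)$ and $w=(w_1,\dots,w_N)$. The objective $\varphi_i(x_i,y_i;x^{-i})$ is continuous on $X\times Y$ and is also written $\varphi_i(w)$. Let $\Sol(x)$ be the set of follower equilibria. The shared constraint is
\[
\F=\{w:\ x\in X,\ \ y_j\in Y\cap\Sol(x)\ \text{ for } j=1,\dots,N\}.
\]
Throughout, $\F$ is assumed nonempty and compact. In the game $\Eae$ of \cite{KS}, leader $i$ minimizes $\varphi_i$ over
\[
\Om_i(w^{-i})=\{w_i':\ (w_i',w^{-i})\in\F\}.
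\]
In the conventional game $\E$, the constraints on $y_j$ for $j\ne i$ are absent from leader $i$'s problem.

\begin{definition}[Global $\eps$-equilibrium]
Let $\eps\ge0$. A point $w\in\F$ is an \emph{$\eps$-equilibrium} of $\Eae$ if
\[
\varphi_i(w)\le\varphi_i(w_i',w^{-i})+\eps\qquad\text{for all } w_i'\in\Om_i(w^{-i}),\quad i=1,\dots,N.
\]
An \emph{equilibrium} is a $0$-equilibrium.
\end{definition}

We now describe the followers. Let $K\subseteq\R^p$ be nonempty, closed and convex, and let $H:K\to\R^p$ be continuous. For $v\in K$, let
\[
C(v)=\{n\in\R^p:\ \ip{n}{k-v}\le0\ \text{ for all }k\in K\}
\]
be the normal cone of $K$ at $v$. For $z\in\R^p$, the variational inequality with mapping $H(\cdot)-z$ has the solution set
\[
M(z)=\SOL(H(\cdot)-z,K)=\{v\in K:\ z-H(v)\in C(v)\},
\]
which may be empty. The graph of $M$ is closed. We call $\Eae$ a \emph{game over $(H,K)$} if
\begin{equation}\label{eq:affine}
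\Sol(x)=M(Ax+b),\qquad Ax=\textstyle\sum_iA_ix_i,
\end{equation}
for some matrices $A_i$ and some vector $b$.

This form covers leaders who set prices, tolls or subsidies, Cournot followers facing affine demand, and linear complementarity problems whose constant vector is affine in $x$. It also covers follower constraints $g(v)\le Bx+d$, with $g$ convex and continuously differentiable, when the followers are described by their KKT system and the conjectures include the multipliers $\mu\ge0$. In that case $H(v,\mu)=(H_0(v)+\nabla g(v)^\top\mu,\,-g(v))$, which is monotone if the followers' original mapping $H_0$ is monotone.

\subsection{Earlier existence results}

\paragraph{Potential structure.} After \cite{KS}, Kulkarni and Shanbhag treated potential games with consistent conjectures \cite{KScdc} and quasi-potential games in the conventional formulation \cite{KSquasi}. Potentials also underlie the results of Steffensen~\cite{St} and Franci et al.~\cite{FFSS}. Lignola and Morgan~\cite{LM} use weighted potentials in their study of approximate solutions for pessimistic leaders.

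\paragraph{Convex reduced problems.} If the follower response is unique, it can be substituted into the objectives. Existence follows when the resulting functions are convex, as in the models of Sherali~\cite{Sh}, Su~\cite{Su} and Herty, Steffensen and Th\"unen~\cite{HST}. See \cite{HF} for a survey and \cite{HOF} for a recent single-level reformulation.

\paragraph{General shared constraints.} Rosen's theorem~\cite{Ro} gives an equilibrium when the shared constraint is compact and convex and each objective is continuous and convex in the player's own variable. Quasiconvex objectives are treated in \cite{BCC}. Jordan and Kamgarpour~\cite{JK} allow nonconvex shared constraints, provided that the constraint functions are concave in each player's variable and satisfy a playerwise Mangasarian--Fromovitz condition. All of these results need convex feasible regions for the individual players. The regions $\Om_i(w^{-i})$ can be nonconvex even when the follower solves a linear program in one variable.

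\subsection{Preliminaries}

For two vectors $v,v'$ we write $v_t=(1-t)v+tv'$, and likewise $z_t$. The relative interior of a convex set is denoted by $\ri$.

\begin{definition}[Conditions on the followers]
The pair $(H,K)$ satisfies (A1), (A2) or (A3) if the corresponding statement holds for all $z\in\R^p$, all $v,v'\in M(z)$ and all $t\in(0,1)$:
\begin{enumerate}
\item[(A1)] $v_t\in M(z)$;
\item[(A2)] $(1-t)H(v)+tH(v')-H(v_t)\in C(v_t)$;
\item[(A3)] $C(v)=C(v')$.
\end{enumerate}
\end{definition}

Condition (A1) says that solution sets are convex. Condition (A2) restricts the curvature of $H$ along a solution set, and holds whenever $H$ is affine. For polyhedral $K$, (A3) says that all solutions of one problem have the same active constraints. All three hold if no $M(z)$ has more than one element. Condition (A1) does not imply (A2), as $K=\R\times\R_+$ and $H(\alpha,\mu)=(-\mu,e^{\alpha})$ show.

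\begin{proposition}[Monotone followers]\label{prop:mono}
If $H$ is monotone on $K$, then (A1) and (A2) hold.
\end{proposition}

\begin{proof}
By Minty's lemma (see \cite[Section 2.3]{FP}), a point $v\in K$ lies in $M(z)$ if and only if $\ip{H(k)-z}{k-v}\ge0$ for all $k\in K$. This gives (A1).

Let $v,v'\in M(z)$. Adding their variational inequalities gives $\ip{H(v')-H(v)}{v'-v}\le0$, so this product is zero. Put $\zeta_t=(1-t)H(v)+tH(v')$ and fix $k\in K$. The polynomial $t\mapsto\ip{H(k)-\zeta_t}{k-v_t}$ then has no quadratic term. It is nonnegative at $t=0$ and $t=1$ by monotonicity, hence on $[0,1]$. Minty's lemma gives $v_t\in M(\zeta_t)$, which is (A2).
\end{proof}

The next two facts are elementary. The second is the analogue of the cross-complementarity of solutions of column sufficient linear complementarity problems \cite{CPV}.

\begin{lemma}\label{lem:cone}
Let $v,v'\in K$ and $t\in(0,1)$.
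\begin{enumerate}
\item[(i)] $C(v_t)=C(v)\cap C(v')=C(v)\cap(v'-v)^\perp$. In particular, either $C(v)\subseteq C(v')$ or $\dim C(v_t)<\dim C(v)$.
\item[(ii)] If (A1) holds and $v,v'\in M(z)$, then $z-H(v)\in C(v')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A vector $n$ lies in $C(v)$ exactly when $v$ maximizes $\ip{n}{\cdot}$ over $K$. The point $v_t$ is a maximizer exactly when both $v$ and $v'$ are, that is, when $v$ is one and $\ip{n}{v'-v}=0$. If $C(v)\not\subseteq C(v')$, then $(v'-v)^\perp$ meets the span of $C(v)$ in a proper subspace.

(ii) By (A1) and (i), $z-H(v_t)\in C(v_t)\subseteq C(v')$ for every $t\in(0,1)$. Let $t\downarrow0$.
\end{proof}

\begin{definition}[Neutral segments]
A segment in $X_i\times Y$ with endpoints $(x_i,v)$ and $(x_i',v')$ is \emph{neutral} if $\ip{A_i(x_i'-x_i)}{v'-v}=0$. The objective $\varphi_i$ is \emph{neutrally convex} (\emph{neutrally quasiconvex}) if, for every $x^{-i}$, it is convex (quasiconvex) on every neutral segment.
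\end{definition}

The function $\ip{A_ix_i}{y_i}$ is affine on neutral segments. Hence
\begin{equation}\label{eq:bilinear}
\varphi_i=f_i(x_i,y_i;x^{-i})+\kappa_i\ip{A_ix_i}{y_i}
\end{equation}
is neutrally convex for every real $\kappa_i$ and every $f_i$ that is convex in $(x_i,y_i)$. The last term is the product of price and quantity that appears in toll-setting and Cournot models.

\section{Existence statements without a potential}\label{sec:exist}

We start with an example that displays the mechanism. Section~\ref{sec:cell} contains the main construction, and Sections~\ref{sec:global} and~\ref{sec:stat} apply it to global and stationary equilibria. Section~\ref{sec:unique} treats nonlinear coupling.

\subsection{Motivation: a follower who solves a linear program}

\begin{example}\label{ex:lp}
Let $N=2$ and $X_1=X_2=Y=K=[0,1]$. The follower minimizes $x_1v$ over $v\in K$. Thus $\Sol(x)=\{0\}$ if $x_1>0$, and $\Sol(x)=[0,1]$ if $x_1=0$. Let
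\[
\varphi_1=-y_1-2x_1x_2,\qquad \varphi_2=(x_1+x_2-1)^2+y_2.
\]
Consider a feasible point at which leader 2 is within $1/25$ of its optimal value, so that $|x_1+x_2-1|\le1/5$. Suppose that leader 1 is not restricted by $y_2$. If $x_1=0$, its cost is at least $-1$, while $(x_1,y_1)=(1,0)$ gives at most $-8/5$. If $x_1>0$, its cost is at least $-2x_1(6/5-x_1)\ge-18/25$, while $(x_1,y_1)=(0,1)$ gives $-1$. So the conventional game $\E$ has no $\frac1{25}$-equilibrium.

The game $\Eae$ has no equilibrium either, because an exactly optimal leader 2 chooses $y_2=0$, which does not restrict leader 1. However, $x=(0,1)$, $y=(1,\eps)$ is an $\eps$-equilibrium of $\Eae$ for every $\eps\in(0,1)$. The conjecture $y_2=\eps$ lies in the interior of $K$, and it confines leader 1 to the convex set $\{0\}\times[0,1]$.
\end{example}

\subsection{A convex set that no leader can leave}\label{sec:cell}

Given $z^0\in\R^p$ and $v^0\in M(z^0)$, put $C_0=C(v^0)$ and $V=C_0-C_0$, the span of $C_0$. Define the \emph{cell} of $(z^0,v^0)$ by
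\[
P=\{(z,v)\in\R^p\times K:\ C_0\subseteq C(v),\ \ z-H(v)\in C_0,\ \ z-z^0\in V\}.
\]
It is a closed subset of the graph of $M$, and it contains $(z^0,v^0)$.

\begin{lemma}[Properties of cells]\label{lem:cell}
Suppose (A1) and (A2) hold.
\begin{enumerate}
\item[(i)] If $(z,v),(z',v')\in P$, then $\ip{z'-z}{v'-v}=0$.
\item[(ii)] $P$ is convex.
\item[(iii)] Let $(z,v)\in P$ with $C(v)=C_0$. If $v,v'\in M(z')$ and $C_0\subseteq C(v')$, then $(z',v)$ and $(z',v')$ lie in $P$.
\item[(iv)] If (A3) also holds, then $C(v)=C_0$ for every $(z,v)\in P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every $(z,v)\in P$ satisfies
\begin{equation}\label{eq:V}
v-v^0\in V^\perp,\qquad H(v)-H(v^0)\in V.
\end{equation}
The first relation follows from $C_0\subseteq C(v)$ and Lemma~\ref{lem:cone}(i). The second holds because $z-H(v)$, $z^0-H(v^0)$ and $z-z^0$ all lie in $V$. Part (i) follows, since $z'-z\in V$ and $v'-v\in V^\perp$.

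Now let $(z,v),(z',v')\in P$. Choose $c\in\ri C_0$ and put $\zeta=H(v^0)+Rc$. By \eqref{eq:V}, for large $R>0$ the vectors $\zeta-H(v^0)$, $\zeta-H(v)$ and $\zeta-H(v')$ all lie in $C_0$. Since $C_0$ is contained in each of the three normal cones,
\[
v^0,\ v,\ v'\in M(\zeta).
\]
This proves (iv).

For (ii), let $t\in(0,1)$ and $g=(1-t)H(v)+tH(v')-H(v_t)$. Conditions (A1) and (A2), applied at $\zeta$, give $v_t\in M(\zeta)$ and $g\in C(v_t)$. Lemma~\ref{lem:cone}(ii), applied to $v_t$ and $v^0$, gives $\zeta-H(v_t)\in C_0$. Thus $H(v)$, $H(v')$ and $H(v_t)$ lie in $\zeta+V$, so $g\in V$. By \eqref{eq:V}, $g$ is orthogonal to $v^0-v_t$, and Lemma~\ref{lem:cone}(i) yields $g\in C(v^0)=C_0$. Therefore
\[
z_t-H(v_t)=(1-t)\bigl(z-H(v)\bigr)+t\bigl(z'-H(v')\bigr)+g\in C_0.
\]
Also $C_0\subseteq C(v)\cap C(v')=C(v_t)$ and $z_t-z^0\in V$. Hence $(z_t,v_t)\in P$.

For (iii), both $z'-H(v)$ and $z-H(v)$ lie in $C(v)=C_0$. So $z'-z^0\in V$ and $(z',v)\in P$. Lemma~\ref{lem:cone}(ii) gives $z'-H(v')\in C(v)=C_0$, so $(z',v')\in P$.
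\end{proof}

For $T\subseteq\F$ and $w\in T$, write $T_i(w)=\{w_i':(w_i',w^{-i})\in T\}$. The choice of cell in the next proof resembles the choice of a maximally complementary solution of a complementarity problem. Here the choice ranges over all decisions of the leaders.

\begin{proposition}[Reduction to a convex shared constraint]\label{prop:trap}
Let $\Eae$ be a game over a pair $(H,K)$ satisfying (A1) and (A2). There is a nonempty compact convex set $T\subseteq\F$, independent of the objectives, such that for every $i$:
\begin{enumerate}
\item[(i)] every segment in $T_i(w)$ is neutral, for all $w\in T$;
\item[(ii)] $\Om_i(w^{-i})=T_i(w)$ for all $w\in\ri T$;
\item[(iii)] if (A3) holds, then $\Om_i(w^{-i})=T_i(w)$ for all $w\in T$.
\end{enumerate}
\end{proposition}

\begin{proof}
Among all pairs $(x,v)$ with $x\in X$ and $v\in Y\cap\Sol(x)$, choose one, $(x^0,v^0)$, that minimizes $\dim C(v)$. Let $P$ be the cell of $(Ax^0+b,v^0)$ and put
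\[
T=\{w:\ x\in X,\ \ y_j\in Y,\ \ (Ax+b,y_j)\in P\ \text{ for }j=1,\dots,N\}.
\]
This is a closed subset of $\F$, and it is convex by Lemma~\ref{lem:cell}(ii). It contains the point $w^0$ with decisions $x^0$ and all conjectures equal to $v^0$. Part (i) follows from Lemma~\ref{lem:cell}(i).

We claim that $\Om_i(w^{-i})=T_i(w)$ at every $w\in T$ such that
\begin{equation}\label{eq:good}
C(y_j)=C_0\qquad\text{for all }j.
\end{equation}
The inclusion $\supseteq$ holds because $T\subseteq\F$. Conversely, let $(u_i,v')\in\Om_i(w^{-i})$ and put $u=(u_i,x^{-i})$. Take any $j\ne i$; there is at least one, since $N\ge2$. Both $y_j$ and $v'$ lie in $Y\cap\Sol(u)$, and by (A1) so does their midpoint. By the choice of $v^0$, the normal cone at the midpoint has dimension at least $\dim C_0=\dim C(y_j)$. Lemma~\ref{lem:cone}(i) therefore gives $C_0\subseteq C(v')$. By Lemma~\ref{lem:cell}(iii), both $(Au+b,y_j)$ and $(Au+b,v')$ lie in $P$. As $j\neq i$ was arbitrary, $(u_i,v')\in T_i(w)$. This proves the claim.

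If $w\in\ri T$, then $w=(1-t)w^0+tw'$ for some $w'\in T$ and $t\in(0,1)$. Hence $C(y_j)=C_0\cap C(y_j')=C_0$, so \eqref{eq:good} holds and (ii) follows. Under (A3), Lemma~\ref{lem:cell}(iv) gives \eqref{eq:good} on all of $T$, which proves (iii).
\end{proof}

\subsection{Existence of global equilibria}\label{sec:global}

\begin{theorem}[Existence of $\eps$-equilibria of $\Eae$]\label{thm:eps}
Let $\Eae$ be a game over a pair $(H,K)$ satisfying (A1) and (A2); for instance, let $H$ be monotone. Suppose that every $\varphi_i$ is neutrally quasiconvex. Then $\Eae$ has an $\eps$-equilibrium for every $\eps>0$. It can be chosen so that each leader's strategy is within distance $\eps$ of an exact global best response.
\end{theorem}

\begin{proof}
Let $T$ be as in Proposition~\ref{prop:trap}. Each map $w\mapsto T_i(w)$ has a compact graph and nonempty convex values on $T$. It is also lower semicontinuous at every $w\in\ri T$. To see this, let $w_i'\in T_i(w)$, let $w^k\to w$ in $T$, and fix $t\in(0,1)$. The point $\hat w=(1-t)(w_i',w^{-i})+tw$ lies in $\ri T$, so $\hat w+w^k-w\in T$ for large $k$. Since $\hat w^{-i}=w^{-i}$, this says that $\hat w_i+w_i^k-w_i\in T_i(w^k)$. These points converge to $\hat w_i$, and $\hat w_i\to w_i'$ as $t\downarrow0$.

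By Berge's maximum theorem, the map
\[
B_i(w)=\argmin\{\varphi_i(w_i',w^{-i}):\ w_i'\in T_i(w)\}
\]
is upper semicontinuous on $\ri T$, with nonempty compact values. Its values are convex by Proposition~\ref{prop:trap}(i). By Proposition~\ref{prop:trap}(ii), $B_i(w)$ is the set of global best responses of leader $i$ in $\Eae$ whenever $w\in\ri T$.

Fix $w^*\in\ri T$ and $\delta\in(0,1)$. The set
\begin{equation}\label{eq:Tdelta}
T^\delta=\delta w^*+(1-\delta)T
\end{equation}
is a compact convex subset of $\ri T$. For $w\in T^\delta$ define
\[
\Phi(w)=\Bigl\{\delta w^*+(1-\delta)\Bigl(w+\frac{\beta-w}{N}\Bigr):\ \beta\in\prod_iB_i(w)\Bigr\}.
\]
The point $w+(\beta-w)/N$ is the average of the $N$ points $(\beta_i,w^{-i})\in T$. Hence $\Phi$ maps $T^\delta$ into itself, and Kakutani's theorem gives a fixed point $w$. For the corresponding $\beta$ we have $(1-\delta)(\beta-w)=N\delta(w-w^*)$, so
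\[
\|\beta-w\|\le\frac{N\delta}{1-\delta}\diam T.
\]
Each $\beta_i$ is a global best response to $w^{-i}$, and each $\varphi_i$ is uniformly continuous on $T$. Both assertions follow on taking $\delta$ small.
\end{proof}

Below, ``continuously differentiable'' means so on a neighborhood of $X\times Y$, and $\nabla_i$ is the gradient with respect to $w_i$.

\begin{theorem}[Existence of equilibria of $\Eae$]\label{thm:exact}
Let $\Eae$ be a game over a pair $(H,K)$ satisfying (A1)--(A3). Suppose that either every $\varphi_i$ is convex in $(x_i,y_i)$, or every $\varphi_i$ is continuously differentiable and neutrally convex. Then $\Eae$ has an equilibrium.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:trap}(iii), it suffices to find an equilibrium of the game with shared constraint $T$. In the first case, Rosen's theorem \cite[Theorem 1]{Ro} provides one.

In the second case, put $F=(\nabla_1\varphi_1,\dots,\nabla_N\varphi_N)$. A continuous variational inequality on a nonempty compact convex set has a solution \cite[Corollary 2.2.5]{FP}. So some $w\in T$ satisfies $\ip{F(w)}{w'-w}\ge0$ for all $w'\in T$. In particular, $\ip{\nabla_i\varphi_i(w)}{w_i'-w_i}\ge0$ for all $w_i'\in T_i(w)$. Since $\varphi_i$ is convex on $T_i(w)$ by Proposition~\ref{prop:trap}(i), $w_i$ minimizes it there.
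\end{proof}

\begin{remark}[Leader-dependent sets of conjectures]\label{rem:Yi}
Theorem~\ref{thm:exact} remains true if $y_j$ is restricted to a closed convex set $Y_j$ that depends on $j$. Take any $w^0\in\F$, use the cell of $(Ax^0+b,y_1^0)$, and define $T$ with $Y_j$ in place of $Y$. Then $w^0\in T$ by (A3) and Lemma~\ref{lem:cell}(iii). In the proof of Proposition~\ref{prop:trap}(iii), the inclusion $C_0\subseteq C(v')$ now follows directly from (A3). Theorem~\ref{thm:eps} has no such extension: take $Y_2=\{0\}$ in Example~\ref{ex:lp}.
\end{remark}

\subsection{Existence of Nash stationary points}\label{sec:stat}

In \cite[Section 3.4]{KS}, Nash B-stationary points are obtained from stationary points of the potential. Since $T$ does not depend on the objectives, we obtain a statement that needs neither a potential nor convexity.

\begin{proposition}[Stationary points for arbitrary smooth objectives]\label{prop:stat}
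Let $\Eae$ be a game over a pair satisfying (A1) and (A2), with continuously differentiable objectives. For every $\eps>0$ there is $w\in\F$ such that
\[
\ip{\nabla_i\varphi_i(w)}{w_i'-w_i}\ge-\eps\qquad\text{for all }w_i'\in\Om_i(w^{-i}),\quad i=1,\dots,N.
\]
Under (A3) one may take $\eps=0$. Then $\nabla_i\varphi_i(w)$ is nonnegative on the tangent cone of $\Om_i(w^{-i})$ at $w_i$ for each $i$, that is, $w$ is Nash B-stationary.
\end{proposition}

\begin{proof}
Let $w$ solve the variational inequality of $F=(\nabla_i\varphi_i)_i$ on the set $T^\delta$ of \eqref{eq:Tdelta}. For $w'\in T$, testing with $\delta w^*+(1-\delta)w'$ gives
\[
\ip{F(w)}{w'-w}\ge-\frac{\delta}{1-\delta}\,\max_T\|F\|\,\diam T.
\]
Take $\delta$ small and $w'=(w_i',w^{-i})$, and apply Proposition~\ref{prop:trap}(ii). Under (A3), solve the variational inequality on $T$ itself and apply Proposition~\ref{prop:trap}(iii).
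\end{proof}

\subsection{Existence when follower equilibria are unique}\label{sec:unique}

If the followers have a unique equilibrium, the affine form \eqref{eq:affine} is not needed. The argument is the classical one for simultaneous-move games \cite{De}; the observation is that its fixed points are equilibria of $\Eae$.

\begin{proposition}[Arbitrary coupling]\label{prop:unique}
Suppose that $\Sol(x)=\{\sigma(x)\}$ for all $x\in X$, where $\sigma:X\to Y$, and that each $\varphi_i$ is quasiconvex in $x_i$ for fixed $y_i$ and $x^{-i}$. Then $\Eae$ has an equilibrium.
\end{proposition}

\begin{proof}
The function $\sigma$ is continuous because $\F$ is compact. By Kakutani's theorem, the map
\[
x\mapsto\prod_i\argmin_{u_i\in X_i}\varphi_i(u_i,\sigma(x);x^{-i})
\]
has a fixed point $x$. Put $y_j=\sigma(x)$ for all $j$. A feasible deviation $(u_i,v)$ must keep a rival's conjecture valid, so $v=\sigma(u_i,x^{-i})=\sigma(x)$. By the choice of $x$, it does not lower $\varphi_i$.
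\end{proof}

\section{Necessity of the conditions on the followers}\label{sec:nec}

Call a game \emph{convex quadratic} if each $\varphi_i$ is a polynomial of degree at most two that is convex in $(x_i,y_i)$. The standing assumptions of Section~\ref{sec:form} remain in force.

\subsection{A characterization}

\begin{theorem}[Followers for which no potential is needed]\label{thm:char}
Fix $N\ge2$, a nonempty closed convex set $K\subseteq\R^p$ and a continuous map $H:K\to\R^p$.
\begin{enumerate}
\item[(i)] Every convex quadratic game over $(H,K)$ has an $\eps$-equilibrium for every $\eps>0$ if and only if (A1) and (A2) hold.
\item[(ii)] Every convex quadratic game over $(H,K)$ has an equilibrium if and only if (A1), (A2) and (A3) hold.
\end{enumerate}
In the counterexamples, $Y$ may be any sufficiently large ball. In particular, it may contain $K$ when $K$ is bounded.
\end{theorem}

The proof uses the following lemma, which turns a nonconvex feasible region into a game without equilibria.

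\begin{lemma}\label{lem:gadget}
Let $v^0\in M(z)\cap M(z')$, and let $Y$ be a compact convex set containing $v^0$. Suppose that
\[
E=\{(s,v)\in[0,1]\times Y:\ v\in M(z_s)\}
\]
is not convex. Then some convex quadratic game over $(H,K)$ has no equilibrium. Suppose in addition that, for some $r>0$,
\begin{equation}\label{eq:robust}
\|\tilde v-v^0\|\le r\ \text{ and }\ \tilde v\in\bigcup_{s\in[0,1]}M(z_s)\quad\Longrightarrow\quad\tilde v\in\bigcap_{s\in[0,1]}M(z_s).
\end{equation}
Then the same game has no $\eps$-equilibrium for all sufficiently small $\eps$.
\end{lemma}

\begin{proof}
The set $\{\zeta:v^0\in M(\zeta)\}=H(v^0)+C(v^0)$ is convex, so $v^0\in M(z_s)$ for all $s\in[0,1]$. The set $E$ is compact. By the Bunt--Motzkin theorem \cite[Section 9.2]{BL}, a closed subset of Euclidean space in which every point of the space has a unique nearest point is convex. Hence some point $q$ has two distinct nearest points $a,a'\in E$. Let $\rho$ be their distance from $q$.

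Leader 1 chooses $x_1=(s,\xi)\in[0,1]^2$, leader 2 chooses $x_2\in[-1,1]$, and $X_j=\{0\}$ for $j\ge3$. Let $\Sol(x)=M(z_s)$. Then $\F$ is nonempty and compact. Writing $e=(s,y_1)$, define
\begin{align*}
\varphi_1&=\|e-q\|^2+\|e-(1-\xi)a-\xi a'\|^2+x_2\xi,\\
\varphi_2&=(x_2-2\xi+1)^2+\|y_2-v^0\|^2,\\
\varphi_j&=\|y_j-v^0\|^2\qquad(j\ge3).
\end{align*}

We first show that no pair $(e,\xi)$ minimizes $\varphi_1$ over $E\times[0,1]$ against the fixed value $x_2=2\xi-1$. The three terms of $\varphi_1$ are bounded below by $\rho^2$, $0$ and $\min\{0,x_2\}$. One of the points $(a,0)$ and $(a',1)$ attains all three bounds, so every minimizer does. The first two equalities give $\|(1-\xi)a+\xi a'-q\|=\rho$, which forces $\xi\in\{0,1\}$. If $\xi=0$, then $x_2=-1$. If $\xi=1$, then $x_2=1$. In both cases $x_2\xi>\min\{0,x_2\}$, a contradiction.

A leader $j\ge2$ does not affect $\Sol(x)$ and can always attain the value $0$. At an equilibrium we would therefore have $x_2=2\xi-1$ and $y_j=v^0$ for all $j\ge2$. Leader 1 could then choose any point of $E\times[0,1]$, contrary to the preceding paragraph.

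Finally, assume \eqref{eq:robust}. At an $\eps$-equilibrium with $\eps\le r^2$ we have $(x_2-2\xi+1)^2\le\eps$ and $\|y_j-v^0\|\le r$ for $j\ge2$. By \eqref{eq:robust}, leader 1 can again choose any point of $E\times[0,1]$. If such points existed for a sequence $\eps\downarrow0$, a cluster point would minimize $\varphi_1$ over $E\times[0,1]$ and satisfy $x_2=2\xi-1$. This is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Sufficiency follows from Theorems~\ref{thm:eps} and~\ref{thm:exact}. For necessity we consider three cases. In each, $Y$ is any compact convex set containing the points $v$ and $v'$.

\medskip\noindent\emph{Case 1: (A1) fails} at $z,v,v',t$. Take $z'=z$ and $v^0=v$. Then $E=[0,1]\times(Y\cap M(z))$ is not convex, and \eqref{eq:robust} holds trivially. Lemma~\ref{lem:gadget} gives a game with no $\eps$-equilibrium for small $\eps$.

\medskip\noindent\emph{Case 2: (A1) holds and (A2) fails.} There are $\bar z$, $v,v'\in M(\bar z)$ and $t\in(0,1)$ such that
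\[
g=(1-t)H(v)+tH(v')-H(v_t)\notin C_0,\qquad\text{where } C_0=C(v_t)=C(v)\cap C(v').
\]
Let $V=C_0-C_0$. By (A1) and Lemma~\ref{lem:cone}(ii), $H$ maps the segment $[v,v']$ into $\bar z-C_0$. So differences of values of $H$ on this segment lie in $V$, and $g\in V\setminus C_0$.

A full-dimensional closed convex set is the intersection of its tangent half-spaces, that is, of the supporting half-spaces at points where the supporting hyperplane is unique \cite[Theorem 18.8]{Rock}. Apply this to $C_0$ within $V$. We obtain $n\in C_0$ and $\lambda\in V\setminus\{0\}$ such that $\ip{\lambda}{\cdot-n}$ is nonnegative on $C_0$, is negative at $g$, and defines the only supporting hyperplane at $n$. Since $0$ and $2n$ lie in $C_0$, we have $\ip{\lambda}{n}=0$, and so $\ip{\lambda}{g}<0$. Moreover,
\begin{equation}\label{eq:push}
d\in V,\ \ \ip{\lambda}{d}>0\quad\Longrightarrow\quad d+Rn\in\ri C_0\ \text{ for all large }R.
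\end{equation}
Indeed, suppose that the half-line $\{n+\tau d:\tau>0\}$ misses $\ri C_0$. A hyperplane of $V$ separating the two sets supports $C_0$ at $n$, so it is the one given by $\lambda$. This forces $\ip{\lambda}{d}\le0$, a contradiction. Hence $n+\tau d\in\ri C_0$ for some $\tau>0$, and $d+Rn\in\ri C_0$ for all $R\ge1/\tau$.

Choose $c\in C_0$ with $0<\ip{\lambda}{c}<-\ip{\lambda}{g}$. By continuity of $H$, there is $v^0$ in the open segment $(v,v')$ with
\[
\ip{\lambda}{H(v^0)}<\min\{\ip{\lambda}{H(v)},\ip{\lambda}{H(v')}\}+\ip{\lambda}{c}.
\]
Note that $C(v^0)=C_0$. Put
\[
z=H(v)+c+Rn,\qquad z'=H(v')+c+Rn.
\]
By \eqref{eq:push}, we can fix $R>0$ so large that $z-H(v^0)$ and $z'-H(v^0)$ lie in $\ri C_0$. Then
\begin{equation}\label{eq:ri}
z_s-H(v^0)\in\ri C_0\qquad\text{for all }s\in[0,1].
\end{equation}
In particular, $v^0\in M(z)\cap M(z')$. Since $c+Rn\in C_0$, the points $(0,v)$ and $(1,v')$ lie in $E$. On the other hand, $z_t-H(v_t)=g+c+Rn$ has a negative inner product with $\lambda$, so it is not in $C(v_t)$. Thus $(t,v_t)\notin E$, and $E$ is not convex.

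It remains to verify \eqref{eq:robust}. Let $\tilde v\in M(z_s)$ for some $s$. Lemma~\ref{lem:cone}(ii) gives
\[
z_s-H(\tilde v)\in C_0,\qquad z_s-H(v^0)\in C(\tilde v).
\]
The first relation and \eqref{eq:ri} show that $H(\tilde v)-H(v^0)\in V$. The second relation and Lemma~\ref{lem:cone}(i) show that $\ip{\cdot}{\tilde v-v^0}$ vanishes at $z_s-H(v^0)\in\ri C_0$. This linear function is nonpositive on $C_0$, so it vanishes on $C_0$. Hence $C_0\subseteq C(\tilde v)$.

The vectors in \eqref{eq:ri} form a compact subset of $\ri C_0$. They therefore stay in $C_0$ when shifted by any sufficiently small element of $V$. By continuity of $H$, there is $r>0$, independent of $\tilde v$ and $s$, such that $\|\tilde v-v^0\|\le r$ implies $z_{s'}-H(\tilde v)\in C_0\subseteq C(\tilde v)$ for all $s'\in[0,1]$. This is \eqref{eq:robust}. Lemma~\ref{lem:gadget} now completes the proof of (i).

\medskip\noindent\emph{Case 3: (A1) holds and (A3) fails.} After exchanging $v$ and $v'$ if necessary, there are $v,v'\in M(z)$ and $n\in C(v)\setminus C(v')$. Take $z'=z+n$ and $v^0=v$. Then $v^0\in M(z)\cap M(z')$, and $E$ contains $(0,v')$ and $(1,v)$.

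Suppose that $E$ contains their midpoint. Then $z+n/2-H(v_{1/2})\in C(v_{1/2})$. By (A1), also $z-H(v_{1/2})\in C(v_{1/2})$. Both vectors are orthogonal to $v'-v$, hence so is $n$. Lemma~\ref{lem:cone}(i) gives $n\in C(v')$, a contradiction. So $E$ is not convex, and Lemma~\ref{lem:gadget} gives a game with no equilibrium. Together with Cases 1 and 2, this proves (ii).
\end{proof}

\subsection{Linear complementarity followers}

A square matrix $W$ is \emph{column sufficient} if $d_k(Wd)_k\le0$ for all $k$ implies $d_k(Wd)_k=0$ for all $k$. It is a \emph{P-matrix} if the same hypothesis implies $d=0$, or equivalently if all its principal minors are positive \cite[Section 3.3]{CPS}.

\begin{corollary}\label{cor:lcp}
Let $K=\R^p_+$ and $H(v)=Wv$, so that the followers solve $0\le v\perp Wv-Ax-b\ge0$.
\begin{enumerate}
\item[(i)] Every convex quadratic game over $(H,K)$ has an $\eps$-equilibrium for every $\eps>0$ if and only if $W$ is column sufficient.
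\item[(ii)] Every such game has an equilibrium if and only if $W$ is a P-matrix.
\end{enumerate}
\end{corollary}

\begin{proof}
Condition (A2) holds because $H$ is linear. Cottle, Pang and Venkateswaran~\cite{CPV} proved that all the sets $M(z)$ are convex if and only if $W$ is column sufficient. This gives (i).

If $W$ is a P-matrix, every $M(z)$ is a singleton \cite[Section 3.3]{CPS}, so (A1)--(A3) hold. Otherwise, take $d\ne0$ with $d_k(Wd)_k\le0$ for all $k$. Following the classical construction, put $z=Wd^+-(Wd)^+=Wd^--(Wd)^-$, where the superscripts denote positive and negative parts. Both $d^+$ and $d^-$ lie in $M(z)$, and their supports differ. So (A3) fails.
\end{proof}

\subsection{The remaining hypotheses}

Theorem~\ref{thm:eps} also assumes affine coupling and quasiconvexity. Neither can be omitted.

\begin{example}[Nonlinear coupling]
Let $X_1=X_2=[-1,1]$ and $Y=K=[0,1]$, and let the follower minimize $(1-x_1^2)v$ over $K$. This is a monotone problem for each $x$. Take $\varphi_1=x_1x_2-y_1$ and $\varphi_2=(x_2-x_1)^2$. Since $\Sol(x)=K$ when $|x_1|=1$, leader 1 can always attain $-|x_2|-1$. If $|x_1|<1$, then $y_1=0$ and leader 1 can gain at least $1$. If $|x_1|=1$ and $\varphi_2\le1/4$, then $x_1x_2\ge1/2$ and leader 1 can again gain at least $1$. So $\Eae$ has no $\frac14$-equilibrium.
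\end{example}

\begin{example}[Nonconvex objectives]
Let $\Sol$ be a constant singleton, $X_1=X_2=[0,1]$ and $\varphi_2=-\varphi_1=(x_1-x_2)^2$. At every point, the gains available to the two leaders add up to at least $1/4$. So there is no $\eps$-equilibrium for $\eps<1/8$.
\end{example}

\section{An example: toll competition with cross-ownership}\label{sec:toll}

Consider a road network with $p$ links and fixed demands routed on simple paths. Let $Y=K$ be the polytope of feasible link flows, and let $H$ be a continuous monotone vector of link costs. The costs may be asymmetric, and some may be constant, so equilibrium flows need not be unique. Operator $j$ chooses tolls $x_j$ in a box $X_j$, and $B_jx_j\in\R^p$ lists these tolls by link. The Wardrop equilibria are
\[
\Sol(x)=\SOL\Bigl(H(\cdot)+\sum_jB_jx_j,\ K\Bigr),
\]
which is \eqref{eq:affine} with $A_j=-B_j$ and $b=0$. The set $\F$ is nonempty and compact. If operator $i$ receives a share $\theta_{ij}$ of the revenue collected by operator $j$, its objective is
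\[
\varphi_i=-\sum_j\theta_{ij}\ip{B_jx_j}{y_i}.
\]

\paragraph{The game has no potential.} Suppose that $0<\theta_{ij}<\theta_{jj}$ for some $i\ne j$. Suppose also that operator $j$ can vary the toll on a link whose flow is not constant on $K$. Then
\[
\Delta=\ip{B_j(x_j'-x_j)}{y_i'-y_i}\ne0
\]
for some $x_j,x_j'\in X_j$ and $y_i,y_i'\in K$. Consider the cycle of four unilateral changes $y_i\to y_i'$, $x_j\to x_j'$, $y_i'\to y_i$, $x_j'\to x_j$. The two changes made by operator $j$ have opposite effects on $\varphi_j$, which does not depend on $y_i$. The two made by operator $i$ alter $\varphi_i$ by a total of $\theta_{ij}\Delta\ne0$. Hence there is no potential, exact or weighted \cite{MS}, and the main theorem of \cite{KS} does not apply.

The game is not quasi-potential in the sense of \cite{KSquasi} either. That would require $\varphi_i-\varphi_j$, evaluated at a common conjecture, to be independent of the conjecture. Its mixed difference in $x_j$ and the conjecture is $(\theta_{jj}-\theta_{ij})\Delta\ne0$.

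\paragraph{Applying Theorem~\ref{thm:eps}.} The terms of $\varphi_i$ with $j\ne i$ are linear in $y_i$, so $\varphi_i$ has the form \eqref{eq:bilinear} with $\kappa_i=\theta_{ii}$. Therefore $\Eae$ has an $\eps$-equilibrium for every $\eps>0$, on every network and for every ownership matrix. If $H$ is strictly monotone, then each $M(z)$ is a singleton, and Theorem~\ref{thm:exact} gives an exact equilibrium.

\section{Conclusions}\label{sec:conc}

For convex leaders who act affinely on the followers, whether the shared-constraint formulation always has equilibria is decided by the followers alone. Conditions (A1) and (A2) characterize the existence of $\eps$-equilibria, and (A1)--(A3) characterize the existence of exact equilibria. In particular, monotone followers always allow $\eps$-equilibria without a potential, although exact equilibria can fail to exist when the follower solves a linear program in one variable. Under nonlinear coupling we have shown that uniqueness of the follower equilibrium is sufficient and that monotonicity is not. We have not characterized the followers in that setting.

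\end{document}
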